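\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hq}{\widehat q}
\newcommand{\hw}{\widehat w}
\newcommand{\rem}{\medskip\noindent{\bf Remark: }}

\title{Minimax Optimal Variational Inference for High Dimensional Regression with Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean-field variational Bayes (VB) for sparse linear regression under a Student-$t$ prior. Bai, Song and Cheng proved contraction at the rate $\sqrt{s\log(p\vee n)/n}$ for coefficients of polynomial size. We select the prior scale by a penalized evidence lower bound and obtain the minimax rate $\sqrt{s\log(ep/s)/n}$. The result holds under their design conditions, adapts to the sparsity $s$, and puts no bound on the coefficients. The rate improves to $\sqrt{s/n}$ when the signals are strong. For nearly isometric designs, a suitable tuning that does not depend on $s$ attains the minimax risk with its exact constant, $(2+o(1))\sigma^2s\log(p/s)/n$, and a polynomial-time algorithm attains it too. We also show that the joint-divergence algorithm previously used for this prior cannot contract faster than $n^{-1/4}$ around a fixed nonzero coefficient. One additional variational parameter per coordinate removes this defect.
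\end{abstract}

\section{INTRODUCTION}
Sparse Bayesian regression is usually based either on spike-and-slab priors or on continuous shrinkage priors with heavy tails. With $n$ observations, $p$ predictors and $s$ nonzero coefficients, both kinds of posterior contract at the rate $\sqrt{s\log p/n}$ \citep{CSV,SL}. The minimax rate is $\sqrt{s\log(ep/s)/n}$. It is attained by the model selection priors of \citet{GVZ}, and \citet{Song} studied the optimal constant for polynomial-tailed priors in the normal means model. Among frequentist estimators, Slope is adaptively minimax \citep{BLT} and attains the optimal constant under Gaussian designs \citep{SC}. \citet{Ndaoud} proved sharp results for iterative hard thresholding, including the rate $\sqrt{s/n}$ for strong signals.

The theory of variational approximations is less precise. For spike-and-slab priors, \citet{RS} obtained the rate $\sqrt{s\log p/n}$. The same rate appears in the recent work of \citet{HZZ} and \citet{LGL}, who allow an optimization error but restrict the size of the coefficients. \citet{YM} obtained the factor $\log(p/s)$ for an empirical prior under an orthogonal design. The closest work to ours is \citet{BSC}, where a Student-$t$ prior is paired with a family of independent Student-$t$ distributions. Their main theorem gives the radius $M_n\sqrt{s\log(p\vee n)/n}$, for any $M_n\to\infty$, provided that the coefficients are bounded by a power of $p\vee n$. As they point out, their theorem and their algorithm concern different objectives.

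This paper keeps the Student-$t$ prior and the variational family of \citet{BSC}, and lets the data select the prior scale. We prove a finite-sample risk bound of the minimax order that is uniform over all $s$-sparse vectors. We then identify the leading constant for nearly isometric designs, and show that it can be brought down to the minimax value. To our knowledge, neither result was available for a variational posterior when $p>n$. Both also hold, under a restricted isometry condition, for the output of an explicit algorithm. Two lower bounds show that neither the original scale nor the original algorithm can give these results.

\section{PRELIMINARIES}
\subsection{High-dimensional Regression}
We observe
\[
Y=X\beta^0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),
\]
where $X$ is a fixed $n\times p$ matrix with columns $X_j$ and $\sigma$ is known. The truth satisfies $\|\beta^0\|_0\le s$ for an unknown integer $1\le s\le p$. We write $\|\cdot\|$ for the Euclidean norm, $\E$ for expectation over the data, and
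\[
L=\log(p/s),\qquad \bar L=\log(ep/s).
\]
In the following conditions, $\bar p\le p$ is a positive integer.

\begin{cond}\label{c:col}
$\|X_j\|^2\le n$ for all $j$.
\end{cond}
\begin{cond}\label{c:eig}
For some $\lambda_0>0$, $\|Xu\|^2\ge n\lambda_0\|u\|^2$ whenever $\|u\|_0\le\bar p$.
\end{cond}
\begin{cond}\label{c:rip}
For some $0\le\rho\le1/4$, $\bigl|\|Xu\|^2/n-\|u\|^2\bigr|\le\rho\|u\|^2$ whenever $\|u\|_0\le\bar p$.
\end{cond}

\rem Conditions \ref{c:col} and \ref{c:eig} are the design conditions of \citet{BSC}. They assume $\bar p/s\to\infty$, whereas a fixed ratio will suffice for our rate. Condition \ref{c:rip} implies Condition \ref{c:eig} with $\lambda_0=3/4$, and is used only for the leading constant and for the algorithm. For independent standard Gaussian entries and $\bar p\log(ep/\bar p)=o(n)$, it holds with $\rho\to0$ and probability tending to one \citep{FR}. Rescaling $X$ by a factor $1+o(1)$ then gives Condition \ref{c:col}.

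\subsection{Heavy Tail Shrinkage Prior and Variational Inference}
\paragraph{Prior Distribution} Under the prior $\pi_b$ the coordinates are independent, with
\[
\beta_j\mid\lambda_j\sim\mathcal N(0,\lambda_j^{-1}),\qquad \lambda_j\sim\mathrm{Gamma}(a_0,b),
\]
where $a_0>1$ is the shape and $b$ the rate. Thus $\beta_j$ is Student-$t$ with $2a_0$ degrees of freedom and variance $b/(a_0-1)$. We index the scale as $b=b(w)$, where $w\in(0,1]$ plays the role of the proportion $s/p$.

\paragraph{Variational Inference} Let $\mathcal Q$ consist of all products of Student-$t$ distributions with arbitrary locations and scales and more than two degrees of freedom. For $q\in\mathcal Q$ and $w\in(0,1]$, the penalized negative evidence lower bound (ELBO) is
\begin{equation}\label{e:marg}
\Omega(q,w)=\frac1{2\sigma^2}\int\|Y-X\beta\|^2\,dq(\beta)+\KL(q\|\pi_{b(w)})+pw .
\end{equation}
The last term corresponds to an exponential hyperprior on $w$. Weighted empirical Bayes criteria of this kind are studied by \citet{ZG}.

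The divergence in \eqref{e:marg} has no closed form, so we also consider the joint divergence of $(\beta,\lambda)$ for the family
\[
q(\beta_j\mid\lambda_j)=\mathcal N(\mu_j,r_j/\lambda_j),\qquad q(\lambda_j)=\mathrm{Gamma}(a_0,b_j),\qquad r_j,b_j>0 .
\]
Its $\beta$-marginal belongs to $\mathcal Q$ and has variances $v_j=r_jb_j/(a_0-1)$. The resulting objective is
\begin{equation}\label{e:joint}
\begin{split}
\bar\Omega={}&\frac{\|Y-X\mu\|^2+\sum_j\|X_j\|^2v_j}{2\sigma^2}+pw\\
&+\sum_{j=1}^p\Bigl[\frac{r_j-1-\log r_j}2+a_0\Bigl(\frac{\mu_j^2/2+b(w)}{b_j}-1+\log\frac{b_j}{b(w)}\Bigr)\Bigr].
\end{split}
\end{equation}
Marginalization cannot increase a divergence, so $\Omega\le\bar\Omega$.

A \emph{variational posterior} is the distribution $\hq\in\mathcal Q$ in any measurable pair $(\hq,\hw)$ obtained by minimizing either \eqref{e:marg} or \eqref{e:joint} to within an additive error of $1$. The results of the next section cover both choices.

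\section{THEORETICAL RESULTS}
The prior is specified as follows.

\begin{cond}\label{c:prior}
$a_0>1$, $0<\delta\le1$, and
\[
b(w)=c\,(a_0-1)\frac{\sigma^2}{n}\,w^{1+\delta},\qquad c=2^{-24}\delta^3 .
\]
\end{cond}
This specification involves neither $s$ nor $\lambda_0$. The numerical value of $c$ is convenient for the proofs and has not been optimized. Put
\[
\alpha=a_0(1+\delta),\qquad C_0=2+a_0\log(1/c)+a_0/(2a_0-2).
\]

We begin with an upper bound on the objectives. For $\beta\in\mathbb R^p$ with $k=\|\beta\|_0$, define
\[
B(\beta)=\frac{\|Y-X\beta\|^2}{2\sigma^2}+\alpha k\log\frac{ep}k+(2a_0+1)\sum_{j=1}^p\log\Bigl(1+\frac{\sqrt n|\beta_j|}\sigma\Bigr)+C_0(k+1),
\]
where the second term is zero if $k=0$.

\begin{thm}\label{t:elbo}
Under Conditions \ref{c:col} and \ref{c:prior}, $\inf\Omega\le\inf\bar\Omega\le B(\beta)$ for all $Y$ and $\beta$. Specifically, $\bar\Omega\le B(\beta)$ at the point
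\begin{equation}\label{e:init}
w=\frac{k\vee1}p,\qquad \mu=\beta,\qquad
(v_j,b_j)=\begin{cases}
\bigl(\sigma^2/n,\ (a_0-1)(\sigma/\sqrt n+|\beta_j|)^2\bigr),&\beta_j\ne0,\\
\bigl(b(w)/(a_0-1),\ b(w)\bigr),&\beta_j=0.
\end{cases}
\end{equation}
\end{thm}

\rem The bound grows logarithmically with the coefficients, as do PAC-Bayesian bounds for heavy-tailed priors \citep{DT}. This growth is the reason for the magnitude condition in \citet{BSC}. We prove a lower bound on $\Omega$ with the same coefficient $2a_0+1$, so the growing terms cancel.

\medskip
Our main theorem bounds the estimation and prediction risks of the whole variational distribution.

\begin{thm}\label{t:rate}
Assume Conditions \ref{c:col}, \ref{c:eig} and \ref{c:prior}. There are constants $M=M(a_0,\delta)$ and $C_*=C_*(a_0,\delta,\lambda_0)$ such that, if $\bar p\ge\min(Ms,p)$, then for every $\beta^0$ with $\|\beta^0\|_0\le s$,
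\begin{equation}\label{e:rate}
\E\int\Bigl(\|\beta-\beta^0\|^2+\frac1n\|X(\beta-\beta^0)\|^2\Bigr)d\hq(\beta)
\le C_*\frac{\sigma^2}{n}\Bigl(s+s_{\rm w}\log\frac ps\Bigr)
\le C_*\frac{\sigma^2s\log(ep/s)}n ,
\end{equation}
where $s_{\rm w}=s-\#\{j:|\beta^0_j|\ge C_*\sigma\sqrt{\bar L/n}\}$.
\end{thm}

\rem By Markov's inequality,
\[
\sup_{\|\beta^0\|_0\le s}\E\,\hq\Bigl(\|\beta-\beta^0\|\ge M_n\sigma\sqrt{s\log(ep/s)/n}\Bigr)\le C_*/M_n^2 .
\]
Compared with Theorem 3.2 of \citet{BSC}, $\log(p\vee n)$ is replaced by $\log(ep/s)$ and the coefficients are unrestricted. When $s=\|\beta^0\|_0$, the number $s_{\rm w}$ counts the weak signals. If there are none, the risk is $O(\sigma^2s/n)$, the order attained by least squares on the true support.

\medskip
Next we determine the leading constant.

\begin{thm}\label{t:sharp}
Assume Conditions \ref{c:col}, \ref{c:rip} and \ref{c:prior}. There are constants $M\ge3$ and $C$, depending only on $(a_0,\delta)$, with the following property. Suppose $\bar p\ge Ms$ and put $\varepsilon=\rho+L^{-1/2}$. For every $\beta^0$ with $\|\beta^0\|_0\le s$ and every $\eta\in(0,1)$,
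\begin{gather}
\E\int\|\beta-\beta^0\|^2d\hq(\beta)\le\sum_{j=1}^p\min\Bigl\{(\beta_j^0)^2,\frac{2\alpha\sigma^2L}n\Bigr\}+C\varepsilon\frac{\sigma^2sL}n,\label{e:sharp}\\
\E\,\hq\Bigl(\|\beta-\beta^0\|\ge(1+\eta)\sigma\sqrt{2\alpha sL/n}\Bigr)\le C\varepsilon/\eta^2.\label{e:radius}
\end{gather}
For fixed $(a_0,\delta)$, as $\varepsilon\to0$, the supremum of the left side of \eqref{e:sharp} over $\|\beta^0\|_0\le s$ equals $(2\alpha+o(1))\sigma^2sL/n$.
\end{thm}

\begin{cor}\label{c:two}
Consider a sequence of designs satisfying Conditions \ref{c:col} and \ref{c:rip} with $\rho\to0$, and let $1\le\bar s=o(\bar p)$. There is a sequence $\delta_n\to0$, depending only on the sequences $\rho$ and $\bar s/\bar p$, such that the choice $\delta=\delta_n$, $a_0=1+\delta_n$ in Condition \ref{c:prior} gives, uniformly in $1\le s\le\bar s$,
\begin{align*}
\sup_{\|\beta^0\|_0\le s}\E\int\|\beta-\beta^0\|^2d\hq(\beta)
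&=(1+o(1))\inf_{\widetilde\beta}\sup_{\|\beta^0\|_0\le s}\E\|\widetilde\beta-\beta^0\|^2\\
&=(2+o(1))\frac{\sigma^2s\log(p/s)}n .
\end{align*}
The infimum is over all estimators, including those that know $s$.
\end{cor}

\rem The left side includes the spread of $\hq$. Hence both the variational mean and a single draw from $\hq$ are asymptotically minimax. The corollary applies, conditionally on $X$ and with probability tending to one, to Gaussian designs with $\bar s=o(p)$ and $\bar s\log(p/\bar s)=o(n)$.

\medskip
Finally, the change of scale is necessary. For fixed $\sigma$ and $a_0$, Condition 3.1 of \citet{BSC} implies that, eventually,
\begin{equation}\label{e:oldb}
b\le(a_0-1)\frac{\sigma^2}n\,s\,p^{-2-1/a_0}.
\end{equation}

\begin{prop}\label{p:old}
Let $X^TX=nI_p$, let $a_0>1$ be fixed, and let $b$ be a deterministic scale satisfying \eqref{e:oldb}. Let $\widehat\mu$ be the mean of a minimizer over $\mathcal Q$ of the negative ELBO under $\pi_b$. As $p\to\infty$,
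\[
\sup_{\|\beta^0\|_0\le s}\E\|\widehat\mu-\beta^0\|^2\ge(2-o(1))\frac{\sigma^2s}n\Bigl\{a_0\log\frac ps+(a_0+1)\log p\Bigr\}.
\]
\end{prop}

\rem This is more than three times $2\sigma^2s\log(p/s)/n$, and it is of larger order when $s=p^{1-o(1)}$. The proof uses only coefficients of size $O(\sigma\sqrt{\log p/n})$.

\section{IMPLEMENTATION}
\subsection{Updating Equations}
We apply coordinate descent to \eqref{e:joint} in the variables $(\mu,v_j,b_j,w)$, with $r_j=(a_0-1)v_j/b_j$.

\paragraph{Updating $\mu$} With $\Lambda=\mathrm{diag}(a_0/b_1,\dots,a_0/b_p)$,
\begin{equation}\label{e:mu}
\mu=(X^TX+\sigma^2\Lambda)^{-1}X^TY .
\end{equation}

\paragraph{Updating $v_j$ and $b_j$} In turn,
\begin{equation}\label{e:vb}
v_j=\Bigl(\frac{\|X_j\|^2}{\sigma^2}+\frac{a_0-1}{b_j}\Bigr)^{-1},\qquad
b_j=\frac{(a_0-1)v_j+a_0\mu_j^2+2a_0b(w)}{2a_0+1}.
\end{equation}

\paragraph{Updating $w$} Minimize over $(0,1]$ the convex function
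\begin{equation}\label{e:w}
w\mapsto a_0b(w)\sum_jb_j^{-1}-\alpha p\log w+pw .
\end{equation}

Any of these updates may be replaced by a step that does not increase $\bar\Omega$, such as a blockwise update of $\mu$ or an inexact update of $w$.

The factors $r_j$ are essential. The algorithm of \citet{BSC} minimizes the joint divergence with $r_j\equiv1$ and $q(\lambda_j)=\mathrm{Gamma}(a_j,b_j)$, $a_j>1$. This ties the spread of a coordinate to its magnitude.

\begin{prop}\label{p:tied}
Assume Condition \ref{c:col}, and let $a_0>1$ and $b>0$. For any data, let $q$ be a stationary point of the joint objective with $r_j\equiv1$ just described. If $|\beta^0_j|\ge4a_0\sigma/\sqrt n$, then
\[
q\Bigl(|\beta_j-\beta_j^0|\ge\tfrac14\sqrt{(1-1/a_0)\,\sigma|\beta^0_j|}\;n^{-1/4}\Bigr)\ge\frac12 .
\]
\end{prop}
Thus, if $s\log(p\vee n)=o(\sqrt n)$ and one coefficient stays away from zero, the contraction theorem for the marginal objective does not carry over to that algorithm.

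\subsection{Initialization}
The objective is not convex. We start from a pilot computed by iterative hard thresholding \citep{BD}, and select its sparsity using Theorem \ref{t:elbo}. Below, $\mathcal H_k$ keeps $k$ entries of largest absolute value and sets the others to zero.

\begin{algorithm}[h]
\caption{Variational inference with an adaptive Student-$t$ prior.}\label{a:vb}
\begin{algorithmic}[1]
\State Hyperparameters: $a_0,\delta$. Set $t_0=1+\lceil\log_2(1+\|Y\|/\sigma)\rceil$.
\For{$k=0$ to $\min(n,p)$}
\State From $\beta=0$, apply $\beta\gets\mathcal H_k(\beta+X^T(Y-X\beta)/n)$ exactly $t_0$ times, giving $\beta^{[k]}$.
\EndFor
\State Choose $k$ minimizing $B(\beta^{[k]})$, and initialize by \eqref{e:init} with $\beta=\beta^{[k]}$.
\State Perform any number of sweeps of \eqref{e:mu}, \eqref{e:vb} and \eqref{e:w}.
\State \Return the $\beta$-marginal $\hq$ and the current value $\hw$.
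\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t:alg}
Under the assumptions of Theorem \ref{t:sharp}, with $M$ and $C$ suitably enlarged, the output of Algorithm \ref{a:vb} satisfies all conclusions of that theorem. The left side of \eqref{e:rate} is at most $C\sigma^2s\log(ep/s)/n$ for this output, and Corollary \ref{c:two} holds for it as well.
\end{thm}

\rem The initialization takes $O(np\min(n,p)t_0)$ arithmetic operations. \citet{HZZ} and \citet{LGL} observed that a rate can follow from comparing the computed ELBO with that of a benchmark. Here the comparison is proved for the algorithm, and it is accurate enough to preserve the leading constant. Convergence to a global minimizer is neither needed nor claimed.

\section{DISCUSSION}
With a data-driven scale, the Student-$t$ variational posterior is adaptively minimax over all sparse vectors. Under nearly isometric designs it can also attain the minimax constant, in polynomial time. As in the theory of \citet{BSC}, the noise level is taken to be known. Our constants are conservative, the speed of $\delta_n$ in Corollary \ref{c:two} is not made explicit, and we have not examined numerical performance. Estimating $\sigma$ within the objective and the coverage of variational credible sets are left open.

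\begin{thebibliography}{99}\small
\bibitem[Bai et al.(2020)]{BSC} J. Bai, Q. Song and G. Cheng. Nearly optimal variational inference for high dimensional regression with shrinkage priors. arXiv:2010.12887, 2020.
\bibitem[Bellec et al.(2018)]{BLT} P. Bellec, G. Lecu\'e and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Birg\'e and Massart(2001)]{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.
\bibitem[Blumensath and Davies(2009)]{BD} T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem[Boucheron et al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Castillo et al.(2015)]{CSV} I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. \emph{Ann. Statist.}, 43, 2015.
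\bibitem[Dalalyan and Tsybakov(2008)]{DT} A. Dalalyan and A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.}, 72, 2008.
\bibitem[Dharmadhikari and Joag-Dev(1988)]{DJ} S. Dharmadhikari and K. Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\bibitem[Donoho et al.(1992)]{DJHS} D. Donoho, I. Johnstone, J. Hoch and A. Stern. Maximum entropy and the nearly black object. \emph{J. R. Stat. Soc. B}, 54, 1992.
\bibitem[Foucart and Rauhut(2013)]{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem[Gao et al.(2020)]{GVZ} C. Gao, A. van der Vaart and H. Zhou. A general framework for Bayes structured linear models. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Huang et al.(2026)]{HZZ} Q. Huang, H. Zhang and H. Zhang. A structured variational Bayes method for sparse linear regression: theory and computation. arXiv:2612.04907, 2026.
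\bibitem[Li et al.(2026)]{LGL} H. Li, Y. Golub and X. Lu. Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656, 2026.
\bibitem[Ndaoud(2020)]{Ndaoud} M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.
\bibitem[Oliveira(2013)]{Oliveira} R. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem[Ray and Szab\'o(2022)]{RS} K. Ray and B. Szab\'o. Variational Bayes for high-dimensional linear regression with sparse priors. \emph{J. Amer. Statist. Assoc.}, 117, 2022.
\bibitem[Song(2020)]{Song} Q. Song. Bayesian shrinkage towards sharp minimaxity. \emph{Electron. J. Stat.}, 14, 2020.
\bibitem[Song and Liang(2017)]{SL} Q. Song and F. Liang. Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964, 2017.
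\bibitem[Su and Cand\`es(2016)]{SC} W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Yang and Martin(2020)]{YM} Y. Yang and R. Martin. Variational approximations of empirical Bayes posteriors in high-dimensional linear models. arXiv:2007.15930, 2020.
\bibitem[Zhang and Gao(2020)]{ZG} F. Zhang and C. Gao. Convergence rates of empirical Bayes posterior distributions: a variational perspective. arXiv:2009.03969, 2020.
\bibitem[Zhang and Zhang(2012)]{ZZ} C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27, 2012.
\end{thebibliography}

\newpage
\begin{center}\textbf{\LARGE APPENDIX}\end{center}
\appendix

\section{DETAILED PROOFS}
We work in the standardized variables
\[
A=X/\sqrt n,\qquad \theta=\sqrt n\,\beta/\sigma,\qquad y=Y/\sigma=A\theta^0+\epsilon .
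\]
Divergences are unchanged by this rescaling. From now on $\mu_j$, $v_j$, $b_j$, $b$ and the argument of $B$ are expressed in these units. Write $a=a_0$ and $d_j=\|A_j\|^2\le1$. The prior variance of $\theta_j$ is $V=b/(a-1)$, which under Condition \ref{c:prior} equals $V(w)=cw^{1+\delta}$. If $q=\otimes_jq_j$ has means $\mu_j$ and variances $v_j$, and $K_j$ is the divergence of $q_j$ from the prior marginal, then
\begin{equation}\label{e:std}
\Omega(q,w)=\tfrac12\|y-A\mu\|^2+\tfrac12\sum_jd_jv_j+\sum_jK_j+pw .
\end{equation}
Fix a set $S$ of size $s$ containing the support of $\theta^0$. For an index set $T$, the vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. Constants $C,C_1,C_2$ depend only on $(a,\delta)$, while starred constants may also depend on $\lambda_0$. The values of $C$ and $C_*$ may change between lines.

\medskip\noindent{\bf Proof of Theorem \ref{t:elbo}}
\begin{proof}
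At the point \eqref{e:init}, a coordinate with $\theta_j=0$ has $r_j=1$ and $v_j=V$, and its bracket in \eqref{e:joint} vanishes. For $\theta_j\ne0$ put $u=(1+|\theta_j|)^2$. Then $v_j=1$, $b_j=(a-1)u$ and $r_j=1/u$. Since $V\le1\le u$ and $\theta_j^2\le u$, the bracket is at most
\[
\frac12\log u+\frac a{2(a-1)}+a\log\frac uV
=(2a+1)\log(1+|\theta_j|)+\alpha\log\frac pk+C_0-2 .
\]
Finally, $\frac12\sum_jd_jv_j+pw\le k/2+\frac32(k\vee1)\le2(k+1)$. Summing these bounds proves the claim.
\end{proof}

The first lemma bounds from below the cost of moving a coordinate away from zero.

\begin{lem}\label{l:kl}
Let $\pi$ be the centered Student-$t$ law with $2a>2$ degrees of freedom and variance $V$. Let $q$ be a Student-$t$ law with mean $\mu$ and variance $v<\infty$, and put $K=\KL(q\|\pi)$. Then, with $C$ depending only on $a$,
\begin{align}
K&\ge\log\{1+\mu^2/(40V)\},\label{e:kl1}\\
K&\ge a\log(1/V)\,1\{|\mu|\ge1\}+(2a+1)\log(1+|\mu|)-\tfrac12\log(1+v)-C.\label{e:kl2}
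\end{align}
\end{lem}
\begin{proof}
We may assume $\mu>0$. We first show that
\begin{equation}\label{e:logmom}
\int\log|x|\,dq(x)\ge\log\mu-1 .
\end{equation}
Being symmetric and unimodal, $q$ is a mixture of the laws of $\mu(1+rU)$, $r>0$, with $U$ uniform on $[-1,1]$. If $r\le1$, the mean of $\log|1+rU|$ equals that of $\frac12\log(1-r^2U^2)$. This is at least its value at $r=1$, namely $\log2-1$. If $r>1$, the mean is at least $\log r-1$, because the integral of $\log|x|$ over an interval of given length is smallest for the centered interval. This proves \eqref{e:logmom}.

Put $z=\mu^2/V$. Apply the Donsker--Varadhan inequality $K\ge\int f\,dq-\log\int e^fd\pi$ \citep{BLM} with $f(x)=\log(x^2/V)$. By \eqref{e:logmom}, $K\ge\log z-2$. This gives \eqref{e:kl1} for $z\ge9.5$, since then $ze^{-2}\ge1+z/40$.

Gauss's inequality for a unimodal law with mode $0$ and second moment $V$ \citep{DJ} gives $\pi([-\mu,\mu])\ge\min\{\sqrt{z/3},2/3\}$. The masses of $(\mu,\infty)$ under $q$ and $\pi$ differ by $\pi([0,\mu])$. Pinsker's inequality therefore yields
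\[
K\ge2\pi([0,\mu])^2\ge\min(z/6,\,2/9).
\]
For $z\le9.5$ this is at least $\log(1+z/40)$, which completes the proof of \eqref{e:kl1}.

If $\mu<1$, \eqref{e:kl2} follows from $K\ge0$. Suppose $\mu\ge1$. The density of $\pi$ is at most $CV^a|x|^{-(2a+1)}$, and the entropy of $q$ is at most $\frac12\log(2\pi ev)$. Hence
\[
K\ge a\log(1/V)+(2a+1)\int\log|x|\,dq(x)-\tfrac12\log(1+v)-C .
\]
Now use \eqref{e:logmom} and $\log\mu\ge\log(1+\mu)-\log2$.
\end{proof}

The next lemma shows that the cost \eqref{e:kl1} dominates the noise, simultaneously for all $w$ and without any eigenvalue condition. It uses model weights as in \citet{BM}, and its role is similar to that of null consistency in \citet{ZZ}. Define
\[
\gamma=(1+\delta)^{-1/5}<1,\qquad G_w(h)=\sum_{j\notin S}\log\Bigl(1+\frac{h_j^2}{40V(w)}\Bigr).
\]
For $T\subseteq S^c$, let $P_T$ be the orthogonal projection onto the span of $\{A_j:j\in S\cup T\}$.

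\begin{lem}\label{l:noise}
Under Conditions \ref{c:col} and \ref{c:prior}, there is a random variable $Z\ge0$ with $\E e^Z\le2$ such that, for all $h\in\mathbb R^p$ and $w\in(0,1]$,
\begin{equation}\label{e:noise}
|\langle\epsilon,Ah\rangle|\le\gamma\bigl\{\tfrac12\|Ah\|^2+G_w(h)+pw\bigr\}+C(s+Z).
\end{equation}
Moreover, $\max_{|T|\le2s}\|P_T\epsilon\|^2\le C(s\bar L+Z)$.
\end{lem}
\begin{proof}
i) \emph{Projections.} Let $\chi=(1-\gamma)^{-1/2}$, so that $\E\exp(\gamma\|P_T\epsilon\|^2/2)\le\chi^{s+|T|}$. Define
\[
Z=\log\Bigl\{1+\sum_{T\subseteq S^c}2^{-|T|-1}\binom p{|T|}^{-1}\chi^{-s-|T|}e^{\gamma\|P_T\epsilon\|^2/2}\Bigr\}.
\]
Then $\E e^Z\le2$. Put $Z'=Z+s\log(2\chi)$ and $H=\log(8\chi/w)$. Since $\binom pk(w/4)^k\le e^{pw/4}$, we have for all $T$ and $w$
\begin{equation}\label{e:proj}
\tfrac\gamma2\|P_T\epsilon\|^2\le Z'+H|T|+pw/4 .
\end{equation}
Taking $w=s/p$ gives the last assertion of the lemma.

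ii) \emph{Enlarging the model.} Fix $h$ and $w$, and set
\[
t=40V(w),\quad g_j=\log(1+h_j^2/t),\quad T=\{j\notin S:g_j\ge H/\gamma^4\},\quad \ell^2=\frac{2H}{\gamma(1-\gamma)} .
\]
Starting from $T'=T$, add an index $j$ to $T'$ as long as one exists with $|\langle(I-P_{T'})\epsilon,A_j\rangle|>\ell$. Each addition increases $\|P_{T'}\epsilon\|^2$ by more than $\ell^2$, because $\|(I-P_{T'})A_j\|\le1$. For the final set $T'$, therefore,
\[
H(|T'|-|T|)\le\tfrac12\gamma(1-\gamma)\|P_{T'}\epsilon\|^2 .
\]
Inserting this in \eqref{e:proj} for $T'$ gives $\frac12\gamma^2\|P_{T'}\epsilon\|^2\le Z'+H|T|+pw/4$. The residual $(I-P_{T'})\epsilon$ is orthogonal to the columns in $S\cup T$, and its inner product with any other column is at most $\ell$ in absolute value. Consequently,
\begin{align}
|\langle\epsilon,Ah\rangle|&\le\frac\gamma2\|Ah\|^2+\frac1{2\gamma}\|P_{T'}\epsilon\|^2+\ell\sum_{j\notin S\cup T}|h_j|\notag\\
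&\le\frac\gamma2\|Ah\|^2+\frac{Z'}{\gamma^3}+\gamma\sum_{j\in T}g_j+\frac{\gamma pw}2+\ell\sum_{j\notin S\cup T}|h_j|,\label{e:greedy}
\end{align}
where we used the definition of $T$ and $\gamma^{-4}\le2$.

iii) \emph{Small coordinates.} Concavity in $\delta$ gives $1-\gamma\ge(1-2^{-1/5})\delta\ge\delta/8$. Apply $x\le e^x$ with $x=H(1-\gamma)/\gamma^5$, and note that $e^{H/\gamma^5}=(8\chi/w)^{1+\delta}\le64\chi^2w^{-1-\delta}$. We obtain
\begin{equation}\label{e:small}
\ell^2te^{H/\gamma^4}\le\frac{2\gamma^4}{(1-\gamma)^2}\,te^{H/\gamma^5}\le\frac{5120\,c\,\gamma^4}{(1-\gamma)^3}\le\frac{\gamma^2}4 .
\end{equation}
Let $j\notin S\cup T$, so that $h_j^2\le te^{H/\gamma^4}$. If $h_j^2\ge t$, then \eqref{e:small} gives $\ell|h_j|\le\gamma/2\le\gamma\log2\le\gamma g_j$. If $h_j^2<t$, then $g_j\ge h_j^2/(2t)$, and \eqref{e:small} together with $e^{-H}\le w$ gives
\[
\ell|h_j|\le\frac{\gamma h_j^2}{2t}+\frac{\ell^2t}{2\gamma}\le\gamma g_j+\frac{\gamma w}8 .
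\]
Substituting these bounds in \eqref{e:greedy} proves \eqref{e:noise}.
\end{proof}

The variational mean is not exactly sparse. To apply the eigenvalue conditions to it, we use Maurey's sampling argument, as in the transfer principle of \citet{Oliveira}.

\begin{lem}\label{l:maurey}
Assume Conditions \ref{c:col}, \ref{c:eig} and \ref{c:prior}, with $\bar p\ge\min(s+2m,p)$ for an integer $m\ge1$. Given $h$, let $T$ consist of $S$ and the indices of the $\min(m,p-s)$ largest $|h_j|$ outside $S$. Put $W=\|h_{T^c}\|_1^2/m$. Then, for every $w\in(0,1]$,
\[
\lambda_0\|h\|^2\le\|Ah\|^2+W,\qquad W\le\frac{pw^{1+\delta}}m\,G_w(h)\,e^{G_w(h)/m}.
\]
Under Condition \ref{c:rip} we also have $\|Ah_{S^c}\|^2\le(1+\rho)(\|h_{S^c}\|^2+W)$.
\end{lem}
\begin{proof}
All claims are immediate if $h_{T^c}=0$. Otherwise, let $U$ be the average of $m$ independent vectors, each equal to $\|h_{T^c}\|_1\mathrm{sign}(h_j)e_j$ with probability $|h_j|/\|h_{T^c}\|_1$, $j\notin T$. Here $e_j$ is the $j$th unit vector. Then $\E_UU=h_{T^c}$, and both $\E_U\|U-h_{T^c}\|^2$ and $\E_U\|A(U-h_{T^c})\|^2$ are at most $W$. Since $h_T+U$ is $\bar p$-sparse,
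\[
\lambda_0\|h\|^2\le\lambda_0\E_U\|h_T+U\|^2\le\E_U\|A(h_T+U)\|^2\le\|Ah\|^2+W .
\]
Similarly, under Condition \ref{c:rip},
\[
\|Ah_{S^c}\|^2\le\E_U\|A(h_{T\setminus S}+U)\|^2\le(1+\rho)(\|h_{S^c}\|^2+W).
\]
Finally, let $t$ and $g_j$ be as in the preceding proof. Every $j\notin T$ has $g_j\le G_w(h)/m$, so $h_j^2=t(e^{g_j}-1)\le tg_je^{G_w(h)/m}$. Now use $\|h_{T^c}\|_1^2\le p\|h_{T^c}\|^2$ and $t\le w^{1+\delta}$.
\end{proof}

We now combine the lemmas. As in \citet{HZZ}, we use that the noise enters the ELBO only through the variational mean. Consider any measurable pair $(\hq,\hw)\in\mathcal Q\times(0,1]$, with means $\mu_j$ and variances $v_j$, and put
\begin{gather*}
h=\mu-\theta^0,\qquad G=G_{\hw}(h),\qquad N=\#\{j\in S:|\mu_j|<1\},\\
R=\int\|\theta-\theta^0\|^2d\hq=\|h\|^2+\sum_jv_j,\qquad
D=\tfrac12\|Ah\|^2+\tfrac12\sum_jd_jv_j+G+p\hw .
\end{gather*}
Let $\tau=\sqrt{2\alpha L}$ and $\theta^1_j=\theta^0_j1\{|\theta_j^0|>\tau\}$. Define
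\[
\Delta=\bigl[\Omega(\hq,\hw)-\min\{B(\theta^0),B(\theta^1)\}\bigr]_+,\qquad
\Gamma_0=\tfrac12\|\epsilon\|^2+(2a+1)\sum_{j\in S}\log(1+|\theta_j^0|).
\]
By Theorem \ref{t:elbo}, a variational posterior has $\Delta\le1$.

\begin{lem}\label{l:basic}
Under Conditions \ref{c:col} and \ref{c:prior}, with $F=s\log\{2+(R+D)/s\}$,
\begin{align}
\Omega(\hq,\hw)&\ge\Gamma_0+D-\langle\epsilon,Ah\rangle+\alpha(s-N)L-CF,\label{e:lower}\\
D&\le C(NL+F+Z+\Delta).\label{e:basic}
\end{align}
\end{lem}
\begin{proof}
By \eqref{e:kl1}, $\sum_{j\notin S}K_j\ge G$. On $S$ we use \eqref{e:kl2} together with
\begin{gather*}
a\log\{1/V(\hw)\}\ge\alpha\log(1/\hw)\ge\alpha L-\alpha\log(1+D/s),\\
\log(1+|\mu_j|)\ge\log(1+|\theta^0_j|)-\log(1+|h_j|).
\end{gather*}
By Jensen's inequality, $\sum_{S}\log(1+|h_j|)\le s\log(1+\sqrt{R/s})\le F$ and $\sum_S\log(1+v_j)\le F$. Also $s\le F/\log2$. Substitution in \eqref{e:std} gives \eqref{e:lower}.

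The function $k\mapsto k\log(ep/k)$ increases on $[0,p]$, so $B(\theta^0)\le\Gamma_0+\alpha sL+Cs$. When we compare this with \eqref{e:lower}, $\Gamma_0$ cancels and we obtain
\[
D\le\langle\epsilon,Ah\rangle+\alpha NL+CF+\Delta .
\]
Lemma \ref{l:noise} bounds the inner product by $\gamma D+C(s+Z)$, and \eqref{e:basic} follows.
\end{proof}

\begin{lem}\label{l:moment}
Assume Conditions \ref{c:col}, \ref{c:eig} and \ref{c:prior}, and suppose that
\begin{equation}\label{e:gap}
\Delta\le C(s\bar L+Z).
\end{equation}
There is a positive integer $M'$, not depending on $\lambda_0$, with the following property. If $\bar p\ge\min\{(2M'+1)s,p\}$ and $W$ is defined as in Lemma \ref{l:maurey} with $m=M's$, then
\[
\lambda_0R\le2D+W,\qquad \E W\le C_*s,\qquad \E(R+D)\le C_*s\bar L .
\]
\end{lem}
\begin{proof}
The first inequality follows from Lemma \ref{l:maurey} and $d_j\ge\lambda_0$. Put $x=D/s$, which is finite. Since $G\le D$ and $\hw\le D/p=xe^{-L}$, the same lemma gives
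\begin{equation}\label{e:W}
W\le s\,x^{2+\delta}\exp(x/M'-\delta L).
\end{equation}
As $\lambda_0\le1$, it follows that $2+(R+D)/s\le4\lambda_0^{-1}(1+x)^3e^{x/M'}$. Hence \eqref{e:basic} and \eqref{e:gap} imply
\[
x\le C_1\{\bar L+Z+\log(1/\lambda_0)+\log(1+x)+x/M'\},
\]
where $C_1$ does not depend on $M'$. We have $C_1\log(1+x)\le x/4+C$. Thus, for every $M'\ge4C_1$,
\begin{equation}\label{e:x}
x\le C_2\{\bar L+Z+\log(1/\lambda_0)\},
\end{equation}
where $C_2$ does not depend on $M'$ either. Fix $M'\ge\max(4C_1,2C_2/\delta)$. Substituting \eqref{e:x} in \eqref{e:W} gives
\[
W\le C_*s(\bar L+Z)^3e^{Z/2}e^{-\delta L/2}.
\]
Since $\E e^Z\le2$ and $\bar L^3e^{-\delta L/2}\le C$, we get $\E W\le C_*s$. The last claim follows from this, \eqref{e:x} and the first inequality.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:rate}}
\begin{proof}
Since $\Delta\le1$, Lemma \ref{l:moment} applies with $M=2M'+1$. Together with \eqref{e:basic}, it gives $R+D\le C_*(NL+F+Z+W)$. The function $u\mapsto C_*\log(2+u)-u/2$ is bounded above on $[0,\infty)$, so $F$ can be absorbed. For a constant $C_{**}$, now fixed,
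\[
R+D\le C_{**}(NL+s+Z+W).
\]
Let $\kappa\ge1+\sqrt{2C_{**}}$, and let $s_{\rm w}$ count the $j\in S$ with $|\theta_j^0|<\kappa\sqrt{\bar L}$. Any other $j\in S$ with $|\mu_j|<1$ has $h_j^2\ge2C_{**}\bar L$. Hence $NL\le s_{\rm w}L+R/(2C_{**})$, and
\[
R+D\le2C_{**}(s_{\rm w}L+s+Z+W).
\]
Take expectations, and note that $\int\|A(\theta-\theta^0)\|^2d\hq\le2D$. The resulting constant does not depend on $\kappa$, so both may be taken equal to one sufficiently large $C_*$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:sharp}}
\begin{proof}
We use only \eqref{e:gap} and
\begin{equation}\label{e:gap2}
\E\Delta\le C\varepsilon sL .
\end{equation}
Both hold when $\Delta\le1$, because $p\ge3s$ implies $L\ge1$. Note also that $\bar L\le2L$. Lemma \ref{l:moment} with $\lambda_0=3/4$ gives $\E(R+D)\le CsL$ and $\E W\le Cs$.

Let $\cE$ denote a nonnegative random variable, changing between lines, with $\E\cE\le C\varepsilon sL$. Each of $s\tau$, $s+Z$, $W$, $\rho R$ and $\Delta$ is of this type. So is $F$, by Jensen's inequality.

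i) \emph{Comparison with the thresholded truth.} Put $u=\theta^0-\theta^1$, $k=\|\theta^1\|_0$ and
\[
J=\tfrac12\|u\|^2+\alpha kL=\tfrac12\sum_j\min\{(\theta_j^0)^2,\tau^2\}\le\alpha sL .
\]
We have $k\log(ep/k)\le kL+s$ and $\|Au\|^2\le(1+\rho)\|u\|^2$. Since $u$ is deterministic, $\E|\langle\epsilon,Au\rangle|\le C\sqrt{sL}$. Thus $B(\theta^1)\le\Gamma_0+J+\cE$, and \eqref{e:lower} gives
\begin{equation}\label{e:s1}
D+\alpha(s-N)L\le\langle\epsilon,Ah\rangle+J+\cE .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\E|\langle\epsilon,Ah_S\rangle|\le\{\E\|(A^T\epsilon)_S\|^2\;\E R\}^{1/2}\le Cs\sqrt L .
\]
Apply Lemma \ref{l:noise} to $h_{S^c}$, and then the last part of Lemma \ref{l:maurey}. This yields
\[
\langle\epsilon,Ah\rangle\le\tfrac\gamma2\|h_{S^c}\|^2+G+p\hw+\cE .
\]
Lemma \ref{l:maurey} with $\lambda_0=1-\rho$, together with $d_j\ge1-\rho$, gives $D\ge\frac12R+G+p\hw-\cE$. Writing $R'=\|h_{S^c}\|^2+\sum_jv_j$, we deduce from \eqref{e:s1} that
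\begin{equation}\label{e:s2}
\sum_{j\in S}\bigl(\tfrac12h_j^2+\alpha L\,1\{|\mu_j|\ge1\}\bigr)+\tfrac{1-\gamma}2R'\le J+\cE .
\end{equation}

ii) \emph{Upper bounds.} Let $m_j=\min(|\theta^0_j|,\tau)$. If $|\mu_j|\ge1$, the $j$th summand in \eqref{e:s2} is at least $\alpha L\ge m_j^2/2$. Otherwise it is at least $\frac12(m_j-1)_+^2\ge m_j^2/2-\tau$. The sum is therefore at least $J-s\tau$, and \eqref{e:s2} gives
\[
R'\le\cE,\qquad R=\|h_S\|^2+R'\le2J+\cE .
\]
This proves \eqref{e:sharp}. For \eqref{e:radius}, note that $\|h\|^2\le s\tau^2+\cE$ and $\sum_jv_j\le\cE$. By Markov's inequality, both
\[
\Pr\{\|h\|>(1+\eta/2)\tau\sqrt s\}\qquad\text{and}\qquad\E\,\hq(\|\theta-\mu\|\ge\eta\tau\sqrt s/2)
\]
are at most $C\varepsilon/\eta^2$. The triangle inequality completes the proof of \eqref{e:radius}.

iii) \emph{The constant is attained.} Fix $\eta\in(0,1)$ and take $\theta_j^0=\tau\sqrt{1-\eta}$ on $S$. Now a summand with $|\mu_j|\ge1$ is at least $m_j^2/2+\eta\alpha L$. Hence \eqref{e:s2} gives $\eta\alpha L(s-N)\le\cE$, so that $\E N\ge s(1-C\varepsilon/\eta)$. Since $R\ge N(\tau\sqrt{1-\eta}-1)_+^2$, the final assertion follows by letting $\varepsilon\to0$ and then $\eta\to0$.
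\end{proof}

\noindent{\bf Proof of Corollary \ref{c:two}}
\begin{proof}
For all $s\le\bar s$ we have $\varepsilon\le\varepsilon_n:=\rho+\{\log(\bar p/\bar s)\}^{-1/2}\to0$. Let $M^{(k)}$ and $C^{(k)}$ be the constants of Theorem \ref{t:sharp} for $\delta=1/k$ and $a_0=1+1/k$. For large $n$, let $k_n$ be the largest $k\le n$ such that $M^{(k)}\bar s\le\bar p$ and $C^{(k)}\varepsilon_n\le1/k$. Then $k_n\to\infty$. With $\delta_n=1/k_n$, \eqref{e:sharp} gives $\E R\le(2+o(1))sL$ uniformly.

Since $R\ge\|\mu-\theta^0\|^2$, it remains to bound the minimax risk below by $(2-o(1))sL$. This bound is classical for orthogonal and Gaussian designs \citep{DJHS,SC}. We include the standard block argument, which needs only Condition \ref{c:col}.

Fix $\eta\in(0,1)$ and take $s$ disjoint blocks of size $m=\lfloor p/s\rfloor$. Independently in each block, give one uniformly chosen coordinate the value $u=\sqrt{2(1-\eta)\log m}$, and set all other coordinates to zero. Revealing the other blocks can only lower the Bayes risk for a given block. We then observe a draw from $Q_j=\mathcal N(uA_j,I_n)$, with $j$ uniform in the block.

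Let $f_j$ be the density of $Q_j$ relative to $Q_0=\mathcal N(0,I_n)$. Under $Q_j$, $\log f_j$ has mean at most $(1-\eta)\log m$ and variance at most $2\log m$. By Chebyshev's inequality, any guess $\widehat\jmath$ is correct with probability at most
\[
\frac1m\sum_j\bigl\{Q_j(f_j>m^{1-\eta/2})+m^{1-\eta/2}Q_0(\widehat\jmath=j)\bigr\}\le\frac8{\eta^2\log m}+m^{-\eta/2}=o(1).
\]
Hence the posterior probabilities $\omega_j$ of the positions satisfy $\E\max_j\omega_j=o(1)$, with the expectation taken under the Bayesian model. The Bayes risk for the block is $u^2(1-\E\sum_j\omega_j^2)=u^2(1-o(1))$. Sum over the blocks and let $\eta\to0$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{p:old}}
\begin{proof}
Let $L_p=a\log(p/s)+(a+1)\log p$. By \eqref{e:oldb}, $V\le1$ and $a\log(1/V)\ge L_p$. Put $z=A^Ty\sim\mathcal N(\theta^0,I_p)$. Up to a constant, the objective is
\[
\sum_j\bigl\{\tfrac12(z_j-\mu_j)^2+\tfrac12v_j+K_j\bigr\}.
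\]
Comparing the optimal $j$th factor with the prior gives $K_j+v_j/2\le(z_j^2+1)/2$. By \eqref{e:kl2}, $|\mu_j|\ge1$ therefore implies $z_j^2\ge2L_p-C$. Take $\theta_j^0=\sqrt{2L_p}-L_p^{1/4}$ on $S$. Then $\Pr(|\mu_j|\ge1)\to0$ uniformly in $j\in S$, and so $\E\|\mu-\theta^0\|^2\ge(2-o(1))sL_p$.
\end{proof}

\section{IMPLEMENTATION}
Formula \eqref{e:joint} follows from $\int\lambda_j\,dq=a/b_j$ and the identities
\begin{align*}
\KL\bigl(\mathcal N(\mu,r/\lambda)\,\|\,\mathcal N(0,1/\lambda)\bigr)&=\tfrac12(r-1-\log r+\lambda\mu^2),\\
\KL\bigl(\mathrm{Gamma}(a,b_j)\,\|\,\mathrm{Gamma}(a,b)\bigr)&=a\{b/b_j-1+\log(b_j/b)\}.
\end{align*}
The objective is quadratic in $\mu$, which gives \eqref{e:mu}. In standardized units, the terms involving $(v_j,b_j)$ are
\[
\frac{d_jv_j-\log v_j}2+\frac{(a-1)v_j+a\mu_j^2+2ab(w)}{2b_j}+\Bigl(a+\frac12\Bigr)\log b_j .
\]
Minimizing in each variable gives \eqref{e:vb}. The terms involving $w$ are those in \eqref{e:w}. Thus no update increases $\bar\Omega$.

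\medskip\noindent{\bf Proof of Theorem \ref{t:alg}}
\begin{proof}
It suffices to verify \eqref{e:gap} and \eqref{e:gap2}. Indeed, Lemma \ref{l:moment} and the proofs of Theorem \ref{t:sharp} and Corollary \ref{c:two} use no other property of $(\hq,\hw)$.

Let $\theta^*$ be either $\theta^0$ or $\theta^1$, and let $k=\|\theta^*\|_0$. Since $k\le\bar p\le\min(n,p)$, the algorithm visits this value of $k$. Denote its iterates by $\vartheta^0=0,\vartheta^1,\dots,\vartheta^{t_0}$. By monotonicity of the updates and Theorem \ref{t:elbo},
\[
\Omega(\hq,\hw)\le B(\vartheta^{t_0}).
\]
Let $\epsilon^*=y-A\theta^*$, and let $\Xi$ be the largest norm of the projection of $\epsilon^*$ onto the span of at most $2s$ columns of $A$. Since $\|\theta^0-\theta^*\|^2\le s\tau^2$, Lemma \ref{l:noise} and Condition \ref{c:rip} give
\[
\Xi^2\le C(s\bar L+Z).
\]

i) \emph{Error of the iterates.} We follow the usual analysis of hard thresholding \citep{BD,FR}. Write $\vartheta^{t+1}=\mathcal H_k(z^t)$, where
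\[
z^t=\vartheta^t+A^T(y-A\vartheta^t)=\theta^*+(I-A^TA)(\vartheta^t-\theta^*)+A^T\epsilon^* .
\]
By the definition of $\mathcal H_k$,
\begin{equation}\label{e:best}
\|\vartheta^{t+1}-z^t\|\le\|\theta^*-z^t\| .
\end{equation}
This inequality persists after restriction to the union $U$ of the supports of $\vartheta^{t+1}$ and $\theta^*$. Principal submatrices of $I-A^TA$ of size at most $3s$ have norm at most $\rho$, so
\[
\|\vartheta^{t+1}-\theta^*\|\le2\|(z^t-\theta^*)_U\|\le2\rho\|\vartheta^t-\theta^*\|+2\sqrt{1+\rho}\;\Xi .
\]
As $\rho\le1/4$, we obtain $\|\vartheta^t-\theta^*\|\le2^{-t}\|\theta^*\|+5\Xi$. Projecting $y=A\theta^*+\epsilon^*$ onto the span of the columns in the support of $\theta^*$ shows that $\|\theta^*\|\le2\|A\theta^*\|\le2(\|y\|+\Xi)$. Therefore
\[
\|\vartheta^t-\theta^*\|\le2+7\Xi\qquad\text{for }t\ge t_0-1 .
\]

ii) \emph{Value of $B$.} Take $t=t_0-1$. As a function of $x$, $\|y-Ax\|^2$ equals a constant plus
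\[
\|x-z^t\|^2+\|A(x-\vartheta^t)\|^2-\|x-\vartheta^t\|^2 .
\]
By \eqref{e:best} and Condition \ref{c:rip},
\[
\|y-A\vartheta^{t_0}\|^2-\|y-A\theta^*\|^2\le\rho\bigl(\|\vartheta^{t_0}-\vartheta^t\|^2+\|\theta^*-\vartheta^t\|^2\bigr)\le C\rho(1+\Xi)^2 .
\]
The terms of $B$ that depend on the support size are nondecreasing, and $\|\vartheta^{t_0}\|_0\le k$. The two sums of logarithms differ by at most $\|\vartheta^{t_0}-\theta^*\|_1\le\sqrt{2s}\,(2+7\Xi)$. Applying these bounds to both choices of $\theta^*$ gives
\[
\Delta\le C\rho(s\bar L+Z)+C\sqrt{s(s\bar L+Z)} .
\]
This implies \eqref{e:gap} and \eqref{e:gap2}.
\end{proof}

\section{THE JOINT KL WITH TIED VARIANCES}
\noindent{\bf Proof of Proposition \ref{p:tied}}
\begin{proof}
In standardized units, the stationarity equations in $b_j$ and $a_j$ are \citep[Appendix B]{BSC}
\begin{gather*}
\frac{d_j}{2(a_j-1)}-\frac{(\mu_j^2/2+b)a_j}{b_j^2}+\frac a{b_j}=0,\\
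-\frac{d_jb_j}{2(a_j-1)^2}+\frac{\mu_j^2/2+b}{b_j}+(a_j-a)\psi_1(a_j)-1=0,
\end{gather*}
where $\psi_1$ is the trigamma function. Let $v=b_j/(a_j-1)$. The first equation gives
\[
\frac{d_jv}2+a=\frac{(\mu_j^2/2+b)a_j}{b_j}\ge\frac{\mu_j^2}{2v}.
\]
Hence $v^2+2av\ge\mu_j^2$, and so $v\ge|\mu_j|-a$. Substituting the first equation in the second gives
\[
(a_j-a)\{\psi_1(a_j)-1/a_j\}=\frac{d_jv}{2a_j(a_j-1)}\ge0 .
\]
Since $\psi_1(x)>1/x$, we have $a_j\ge a$. By Jensen's inequality, the density of $\theta_j$ under $q$ is therefore at most
\[
\int\sqrt{\lambda_j/(2\pi)}\,dq\le\sqrt{a_j/(2\pi b_j)}\le\{2\pi v(1-1/a)\}^{-1/2}.
\]

Put $x=|\theta_j^0|\ge4a$ and $\varrho=\frac14\sqrt{(1-1/a)x}\le x/4$, and consider the interval of radius $\varrho$ around $\theta^0_j$. If it does not contain $\mu_j$, its mass is at most $1/2$ by symmetry. If it does, then $v\ge x-\varrho-a\ge x/2$, and its mass is at most
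\[
2\varrho\,\{\pi x(1-1/a)\}^{-1/2}=\frac1{2\sqrt\pi}<\frac12 .
\]
Multiplying $\varrho$ by $\sigma/\sqrt n$ gives the stated radius.
\end{proof}

\end{document}
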